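# SECOND-ORDER NECESSARY CONDITIONS ON SECTIONS OF THE CRITICAL CONE AT ABNORMAL MINIMIZERS: CODIMENSION BOUNDS AND THEIR LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a local minimizer of a finite-dimensional $C^2$ problem with $k$ active constraints, and a critical direction $h$ along which $m\ge1$ inequality constraints become inactive to first order. We look for one Lagrange multiplier whose Hessian is nonnegative on the section of the critical cone by a subspace through $h$. Codimension $k-m$ suffices at a normal point, while the known conditions give $k-1$ at an abnormal one. We prove that $k-\lfloor m/3\rfloor$ always suffices. An example built on an expander graph shows that the coefficient $1/3$ cannot be raised above $199/200$, even in corank one, under the Mangasarian-Fromovitz condition and quadratic growth. When that condition holds and the multipliers form a segment, we find the exact answer in terms of dimension. Modulo the lineality space, the section can have half the dimension of the smallest face containing $h$, rounded up, and in general no more.

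**Keywords:** Mathematical Programming, Abnormal Points, Critical Cone, Universal Lagrange Multiplier

## 1. INTRODUCTION

Let $x_0$ be a local minimizer of the problem

$$(\mathcal P)\qquad f(x)\to\min,\qquad F_1(x)=0,\qquad F_2(x)\le0,$$

where $X$ is a finite-dimensional space and $f:X\to R$, $F_1:X\to R^{k_1}$, $F_2:X\to R^{k_2}$ are twice continuously differentiable. Derivatives written without an argument are taken at $x_0$.

Let $I$ be the set of active inequalities, let $k=k_1+|I|$, and let $\mathcal N$ be the common kernel of the gradients of the $k$ active constraints. The *corank* is $k-\operatorname{codim}\mathcal N$, and $x_0$ is *abnormal* when the corank is positive. The critical cone is

$$\mathcal K=\{x:\ f'x\le0,\ \ F_1'x=0,\ \ (F_2^i)'x\le0\ \ \forall i\in I\}.$$

Put $\mathcal L(x,\lambda)=\lambda^0f(x)+\langle\lambda^1,F_1(x)\rangle+\langle\lambda^2,F_2(x)\rangle$. The set $\Lambda$ of Lagrange multipliers is defined by

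$$\mathcal L_x(x_0,\lambda)=0,\quad \langle\lambda^2,F_2(x_0)\rangle=0,\quad \lambda^0\ge0,\quad\lambda^2\ge0,\quad|\lambda|=1 .$$

We write $\mathcal L''(\lambda)$ for the Hessian in $x$. The set $\Lambda_r$ consists of those $\lambda\in\Lambda$ for which $\mathcal L''(\lambda)$ is nonnegative on a subspace of $\mathcal N$ whose codimension in $X$ is at most $r$.

At a normal point, one multiplier has a nonnegative Hessian on all of $\mathcal K$. Without normality, the following is known.

**Theorem A** (Arutyunov, 2000). *For every $h\in\mathcal K$ there is $\lambda\in\Lambda_k$ with $\mathcal L''(\lambda)[h,h]\ge0$. In particular, $\Lambda_k\neq\emptyset$.*

According to the main theorem of (Arutyunov, Karamzin and Pereira, 2008), $\Lambda_{k-1}$ may replace $\Lambda_k$ at an abnormal point. That article also asks when one universal multiplier serves the whole cone $\mathcal K$. It shows that such a multiplier exists for $k=2$ under the Mangasarian-Fromovitz constraint qualification (MFCQ).

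Corank one is not enough for this, as a standard kind of example shows:

$$(E1)\qquad \xi\to\min,\qquad y_2(y_1-y_2)\le\xi,\qquad y_1(y_2-y_1)\le\xi,\qquad y_1,y_2\ge0 .$$

The origin is a minimizer of corank one satisfying MFCQ. The Hessian of every multiplier is negative on one of the two edges of $\mathcal K$.

The two theorems just quoted treat all active inequalities as equalities: each is included in the count $k$, and the subspace must lie in the kernel of its gradient. In the normal case, by contrast, an inequality that becomes inactive along $h$ costs nothing. Our goal is to find how much of this saving survives at an abnormal point. We show that a third of it always does, and that a fixed fraction of it can be lost already in corank one.

The closest earlier result is that of (Baccari and Trad, 2004), which rests on the lemma of (Yuan, 1990). Under MFCQ, if the multipliers form a segment, one of them serves any given subcone of $\mathcal K$ that is the sum of a subspace and a ray. Single multipliers have also been obtained under further rank assumptions; see (Haeser, 2017; Behling et al., 2018; Mascarenhas, 2019; Andreani et al., 2026).

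Our general bound uses the perturbation method of (Arutyunov, 2000), including its auxiliary scalar variable. We add a potential that limits how many inequalities can be active in the perturbed problem. This idea is adapted from partial colouring arguments in discrepancy theory (Lovett and Meka, 2015; Pesenti and Vladu, 2023).

## 2. THE MAIN RESULTS

Fix $h\in\mathcal K$. We say that an inequality $i\in I$ is *released* by $h$ if $(F_2^i)'h<0$. Denote by $m$ the number of released inequalities, and by $\mathcal N(h)$ the common kernel of the gradients of the other $k-m$ active constraints. Put

$$n=\dim\mathcal N(h)/\mathcal N\le m .$$

A *certificate for $h$* is a pair $(\lambda,\Pi)$, where $\lambda\in\Lambda$ and $\Pi$ is a linear subspace, such that

$$h\in\Pi\subseteq\mathcal N(h),\qquad \mathcal L''(\lambda)[x,x]\ge0\quad\forall x\in\Pi\cap\mathcal K. \tag{1}$$

The requirement $h\in\Pi$ is essential, since a hyperplane may meet a pointed cone only at zero.

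At a normal point one can take $\Pi=\mathcal N(h)$, of codimension $k-m$. At an abnormal point with $m\ge1$, the theorem of (Arutyunov, Karamzin and Pereira, 2008) gives codimension $k-1$. To see this, cut the subspace that it provides by the equation $\mathcal L''(\lambda)[h,v]=0$, and then add the line $Rh$.

**Theorem 2.1** *Let $x_0$ be a local minimizer of $(\mathcal P)$, and let $h\in\mathcal K$ release $m\ge1$ inequalities. Then there is a certificate for $h$ with $\lambda\in\Lambda_k$ and*

$$\operatorname{codim}\Pi\le k-\lfloor m/3\rfloor .$$

No constraint qualification is needed. The bound is smaller than $k-1$ as soon as $m\ge6$.

The next theorem limits any further improvement. By *quadratic growth* we mean that $f(x)-f(x_0)\ge\gamma|x-x_0|^2$, for some $\gamma>0$, at all feasible points near $x_0$.

**Theorem 2.2** *For every $m\ge40$ there is a problem with $k=m+2$ inequality constraints and a minimizer of corank one, satisfying MFCQ and quadratic growth, with the following property. Some $h\in\mathcal K$ releases $m$ inequalities, and every certificate for $h$ satisfies*

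$$\dim\mathcal N(h)/\Pi\ge\tfrac15\lfloor m/40\rfloor .$$

Hence a bound $\operatorname{codim}\Pi\le k-\theta m+\mathrm{const}$ holds for $\theta=1/3$ and fails for every $\theta>199/200$. It fails even if the constant may depend on the corank.

Under MFCQ all multipliers have $\lambda^0>0$. After rescaling to $\lambda^0=1$, they form a compact polytope $\Lambda^1$ whose dimension is at most the corank. When this polytope is a segment, the problem has an exact solution in terms of $n$.

**Theorem 2.3** *Let $x_0$ be a local minimizer of $(\mathcal P)$ satisfying MFCQ, and let $\dim\Lambda^1\le1$. Then every $h\in\mathcal K$ has a certificate with*

$$\mathcal N\subseteq\Pi,\qquad \dim\Pi/\mathcal N\ge\lceil n/2\rceil .$$

*In particular, if the corank is one, then $\lambda\in\Lambda_{k-1}$ and $\operatorname{codim}\Pi\le k-1-\lfloor m/2\rfloor$.*

For comparison, the theorem of Baccari and Trad, applied to the subcone $\mathcal N+R_+h$, gives only $\Pi=\mathcal N+Rh$.

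**Theorem 2.4** *For all $d\ge1$ and $n\ge2$ there is a problem with inequality constraints and a minimizer satisfying MFCQ and quadratic growth, for which $\Lambda^1$ is a $d$-dimensional simplex and $\mathcal N=\{0\}$, with the following property. For some $h\in\mathcal K$ with $\dim\mathcal N(h)=n$, every certificate for $h$ satisfies*

$$\dim\Pi\le\lceil n/(d+1)\rceil .$$

The case $d=1$ shows that the bound $\lceil n/2\rceil$ is optimal for every $n\ge2$. For large $d$, no fixed fraction of the dimension $n$ can be guaranteed.

## 3. PROOFS OF THE NECESSARY CONDITIONS

We discard the inactive inequalities and assume that $x_0=0$ and $f(0)=0$. The released constraints are denoted by $g_1,\dots,g_m$ and scaled so that $g_i'h=-1$. The other $k-m$ constraints form a mapping $G$, with $G'h=0$. Accordingly we write $\lambda=(\lambda^0,\lambda_G,\mu)$.

For every $\lambda\in\Lambda$ we have $0=\mathcal L_x(0,\lambda)h=\lambda^0f'h-\sum\mu_i$. Since $\lambda^0f'h\le0$ and $\mu\ge0$, it follows that

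$$\mu=0. \tag{2}$$

### 3.1 Proof of Theorem 2.1

*Step 1. The perturbed problem.* Let $\Phi$ be the standard normal distribution function. Since $2\Phi(-1)=0.317\ldots$, we can fix $\eta>0$ so small that

$$U(y,\chi)=2\Phi\big(-y/\sqrt{\chi+\eta}\,\big)$$

satisfies $U(1,1)<1/3$. For $y,\chi\ge0$, direct computation gives

$$U>0,\qquad U(0,\chi)=1,\qquad U_y<0,\qquad U_{yy}=2U_\chi\ge0. \tag{3}$$

Choose $\rho>0$ so that $0$ is a global minimizer of $(\mathcal P)$ in the ball $|x|\le\rho$. For small $\varepsilon>0$ we have $g_i(\varepsilon h)<0$. Put $y_i(x)=g_i(x)/g_i(\varepsilon h)$, and consider the following problem in $(x,\chi)$:

$$
\begin{aligned}
&f(x)-\chi f(\varepsilon h)+|x-\varepsilon h|^4\to\min,\\
&G^j(x)-\chi G^j(\varepsilon h)=0\ \text{ or }\le0,\ \text{ according to the type of }G^j,\\
&g_i(x)\le0,\quad i=1,\dots,m,\\
&\textstyle\sum_iU(y_i(x),\chi)\le mU(1,1),\\
&0\le\chi\le1,\qquad|x|\le\rho .
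\end{aligned}
$$

Its feasible set is compact and contains $(\varepsilon h,1)$, where the cost is zero. If the minimum is zero, take this point as the solution $(x_\varepsilon,\chi_\varepsilon)$. Otherwise take any solution. In both cases $\chi_\varepsilon>0$, because a feasible point with $\chi=0$ is feasible for $(\mathcal P)$ and so has nonnegative cost.

Any limit point $\bar x$ of $x_\varepsilon$ as $\varepsilon\to0$ is feasible for $(\mathcal P)$ and satisfies $f(\bar x)+|\bar x|^4\le0$. Hence $x_\varepsilon\to0$, and the constraint $|x|\le\rho$ is inactive for small $\varepsilon$.

Let $Z=\{i:g_i(x_\varepsilon)=0\}$. By (3), the constraint on $\sum U$ forces

$$|Z|<m/3. \tag{4}$$

*Step 2. The multipliers.* Apply Theorem A to the perturbed problem. Let $\lambda^0$ and $\lambda_G$ be the multipliers of the cost and of the constraints involving $G$. Let $\nu_i,\sigma,\sigma'\ge0$ be those of $g_i\le0$, of the constraint on $\sum U$, and of $\chi\le1$. Write $U^i_y$ and $U^i_{yy}$ for derivatives at $(y_i(x_\varepsilon),\chi_\varepsilon)$, and put

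$$c_i^\varepsilon=\frac{U_y^i}{g_i(\varepsilon h)}>0,\qquad \mu_i=\nu_i+\sigma c_i^\varepsilon,\qquad\lambda_\varepsilon=(\lambda^0,\lambda_G,\mu).$$

In view of (3), stationarity in $x$ and in $\chi$ reads

$$\mathcal L_x(x_\varepsilon,\lambda_\varepsilon)=\lambda^0\,O(|x_\varepsilon-\varepsilon h|^3), \tag{5}$$

$$\tfrac12\sigma\textstyle\sum_iU^i_{yy}+\sigma'=\lambda^0f(\varepsilon h)+\langle\lambda_G,G(\varepsilon h)\rangle. \tag{6}$$

If $\lambda_\varepsilon=0$, then $\nu=0$ and $\sigma=0$, and (6) gives $\sigma'=0$. This is impossible, so we may normalize $|\lambda_\varepsilon|=1$. Pass to a sequence $\varepsilon\to0$ along which $Z$ is constant and $\lambda_\varepsilon\to\lambda$. By (5), $\lambda\in\Lambda$.

Put $\kappa=\mathcal L''(\lambda)[h,h]$. By (2) and the relations $f'h\le0$ and $G'h=0$, the right side of (6) is at most $\frac12\varepsilon^2(\kappa+o(1))$. Also $g_i(\varepsilon h)^2=\varepsilon^2(1+o(1))$. Therefore the numbers $\omega_i=\sigma U^i_{yy}/g_i(\varepsilon h)^2$ satisfy

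$$\omega_i\ge0,\qquad\textstyle\sum_i\omega_i\le\kappa+o(1). \tag{7}$$

In particular, $\kappa\ge0$.

*Step 3. The subspace.* Theorem A also gives a subspace of $X\times R$ on which the Hessian of the perturbed Lagrangian is nonnegative. It is annihilated by the active gradients, and its codimension is at most their number.

Consider the $k-m$ constraints involving $G$, the constraint on $\sum U$, and the constraint $\chi\le1$. For each of these that is inactive, intersect the subspace with the kernel of its gradient. The result has codimension at most $k-m+|Z|+2$ in $X\times R$ and lies in $X\times\{0\}$.

Put $s=m-|Z|$. We have obtained a subspace $T_\varepsilon\subseteq X$ of codimension at most $k-s+1$ on which

$$G'(x_\varepsilon)v=0,\qquad g_i'(x_\varepsilon)v=0\ \ (i\in Z),\qquad\textstyle\sum_{i\notin Z}c_i^\varepsilon\,g_i'(x_\varepsilon)v=0,$$

$$\mathcal L_{xx}(x_\varepsilon,\lambda_\varepsilon)[v,v]+\textstyle\sum_i\omega_i\,(g_i'(x_\varepsilon)v)^2\ge-o(1)|v|^2 .$$

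Pass to a subsequence along which the subspaces $T_\varepsilon$ converge to a subspace $T$, and the vectors $(c_i^\varepsilon)_{i\notin Z}$, normalized to length one, converge to a vector $c$. Renumber the constraints so that $Z=\{s+1,\dots,m\}$ and $c_1\ge\dots\ge c_s\ge0$. Then $c_1>0$.

We have $T\subseteq\mathcal N(h)$ and $\operatorname{codim}T\le k-s+1$. For $v\in T$, write $w_i=g_i'v$. Using (7), we get

$$w_i=0\ \ (i>s),\qquad\sum_{i\le s}c_iw_i=0,\qquad\mathcal L''(\lambda)[v,v]\ge-\kappa\max_iw_i^2. \tag{8}$$

The $s-1$ further equations $w_2=\dots=w_s=0$ force $w=0$. They define a subspace of $\mathcal N$ of codimension at most $k$ on which $\mathcal L''(\lambda)$ is nonnegative. Thus $\lambda\in\Lambda_k$.

*Step 4. The section.* Let $p=\lfloor m/3\rfloor$. By (4), $s\ge2p+1$. Define $T'\subseteq T$ by the $s-p$ equations

$$w_{2j}+w_{2j+1}=0\ \ (1\le j\le p),\qquad w_i=0\ \ (2p+1<i\le s),\qquad\mathcal L''(\lambda)[h,v]=0 .$$

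The second relation in (8) shows that $h\notin T$. Hence $\Pi=Rh\oplus T'$ has codimension at most $k-p$.

Let $x=\tau h+v\in\mathcal K$, with $v\in T'$. Then $w_i\le\tau$ for all $i$, and $\sum c_iw_i=0$ gives $\tau\ge0$. The equations defining $T'$ now give $|w_i|\le\tau$ for $i\ge2$. Since the $c_i$ are nonincreasing, we also have

$$c_1|w_1|=\Big|\sum_{j=1}^p(c_{2j}-c_{2j+1})w_{2j}\Big|\le c_1\tau .$$

So $|w_i|\le\tau$ for all $i$, and (8) yields

$$\mathcal L''(\lambda)[x,x]=\kappa\tau^2+\mathcal L''(\lambda)[v,v]\ge0 .\qquad\blacksquare$$

### 3.2 Proof of Theorem 2.3

We use the lemma of (Yuan, 1990): *if the maximum of two quadratic forms is nonnegative on a linear space, then so is some convex combination of them.*

Parametrize $\Lambda^1$ affinely by $t\in[0,1]$, and let $Q_t$ be the corresponding Hessians, regarded as quadratic forms. By Theorem A, $\max_tQ_t\ge0$ on $\mathcal K$.

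By (2) and MFCQ, $f'$ vanishes on $\mathcal N(h)$. Hence

$$C:=\mathcal N(h)\cap\mathcal K=\{x\in\mathcal N(h):g_i'x\le0\ \ \forall i\}.$$

This cone has lineality space $\mathcal N$, and $h$ is interior to it in $\mathcal N(h)$. If $n=0$, Yuan's lemma finishes the proof. Let $n\ge1$, and put $e=\lfloor n/2\rfloor$.

*Step 1. Elimination of $\mathcal N$.* Fix $\varepsilon>0$ and put $Q^\varepsilon_t(x)=Q_t(x)+\varepsilon|x|^2$. For $x\in C$, the space $\mathcal N+Rx$ lies in $C\cup(-C)$. By Yuan's lemma, some $Q_t^\varepsilon$ with $t\in[0,1]$ is positive definite on it.

On the open interval of those $t$ for which $Q_t^\varepsilon$ is positive definite on $\mathcal N$, define

$$M_t(x)=\min_{z\in\mathcal N}Q^\varepsilon_t(x+z).$$

This is a quadratic form on the $n$-dimensional space $\mathcal N(h)/\mathcal N$. It is smooth in $t$. For each $x$ it is also concave in $t$, being a minimum of affine functions.

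Let $\bar C$ be the image of $C$ in the quotient. It is a pointed cone. By compactness of its unit section, there is $[a,b]\subseteq[0,1]$, inside the interval above, such that

$$\max_{t\in[a,b]}M_t(x)>0\qquad\forall x\in\bar C\setminus\{0\}. \tag{9}$$

*Step 2. Choice of the multiplier.* Let $[\alpha,\beta]=\{t\in[a,b]:M_t(h)\ge0\}$. With a dot denoting the derivative in $t$, put

$$H_t=M_t(h)\,\dot M_t-\dot M_t(h)\,M_t .$$

Then $H_t(h)=0$. Denote by $i_\pm(t)$ the numbers of positive and negative squares of $H_t$.

In suitable coordinates $(p,q,r)$ we have $H_t=|p|^2-|q|^2$, and $|p(h)|=|q(h)|$. Choose a linear contraction $K$ with $Kp(h)=q(h)$. The subspace $\{q=Kp\}$ contains $h$, has codimension $i_-$, and $H_t\ge0$ on it. If $i_+\le i_-$, then $K$ can be chosen isometric, and $H_t$ vanishes on this subspace. The same statements hold with the signs reversed.

The sets $\{t:i_-(t)\le e\}$ and $\{t:i_+(t)\le e\}$ are closed. They cover $[\alpha,\beta]$, since $i_++i_-\le2e+1$. By connectedness, either they intersect, or the first contains $\beta$, or the second contains $\alpha$. In these three cases we obtain a point $t$ and a subspace $W\ni h$ of codimension at most $e$ on which, respectively,

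- $H_t=0$;
- $H_t\ge0$, with $t=\beta$;
- $H_t\le0$, with $t=\alpha$.

In every case,

$$(t'-t)H_t(x)\le0\qquad\forall x\in W,\ \ \forall t'\in[\alpha,\beta]. \tag{10}$$

*Step 3. The form $M_t$ is nonnegative on $W\cap\bar C$.* Suppose first that $M_t(h)=0$. By (9), there is $t'\in[\alpha,\beta]$ with $M_{t'}(h)>0$. Concavity gives $(t'-t)\dot M_t(h)>0$. Since now $H_t=-\dot M_t(h)M_t$, (10) shows that $M_t\ge0$ on $W$.

Suppose next that $M_t(h)>0$. Then $[\alpha,\beta]$ contains a neighborhood of $t$ in $[a,b]$, so (10) holds for all $t'\in[a,b]$. Assume that $M_t(x)<0$ for some $x\in W\cap\bar C$. The segment $[h,x]$ contains a point $z$ with $M_t(z)=0$, and $z\ne0$ because $\bar C$ is pointed. At this point $H_t(z)=M_t(h)\dot M_t(z)$. By concavity and (10),

$$M_{t'}(z)\le(t'-t)\dot M_t(z)\le0\qquad\forall t'\in[a,b].$$

This contradicts (9).

*Step 4. The limit.* Let $\Pi_\varepsilon\subseteq\mathcal N(h)$ be the preimage of $W$, and let $t_\varepsilon=t$. Then $Q^\varepsilon_{t_\varepsilon}\ge0$ on $\Pi_\varepsilon\cap C$. Along a sequence $\varepsilon\to0$, we have $t_\varepsilon\to t_0$ and $\Pi_\varepsilon\to\Pi$. The subspace $\Pi$ contains $\mathcal N+Rh$ and has codimension at most $e$ in $\mathcal N(h)$.

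For $x\in\Pi\cap C$ and $\delta>0$, the point $x+\delta h$ is interior to $C$. It is therefore a limit of points of $\Pi_\varepsilon\cap C$, and so $Q_{t_0}(x+\delta h)\ge0$. Letting $\delta\to0$ proves (1).

Finally, in corank one we have $\operatorname{codim}\mathcal N=k-1$ and $n\ge m-1$. Together with $\mathcal N\subseteq\Pi\cap\mathcal K$, this gives the last assertion of the theorem. $\blacksquare$

## 4. DISCUSSION

We now turn to the question:

*How much further can these conditions be improved?*

Both limiting examples have the same form. Let $C=\{y\in Y:\langle a_i,y\rangle\le0,\ i=1,\dots,m\}$ be a pointed cone in a finite-dimensional space $Y$, and let $\langle a_i,h\rangle<0$ for all $i$. Let $Q_0,\dots,Q_d$ be quadratic forms such that

$$\max_jQ_j(y)>0\qquad\forall y\in C\setminus\{0\}. \tag{11}$$

Consider the problem

$$(E2)\qquad\xi\to\min,\qquad Q_j(y)-\xi\le0\ \ (0\le j\le d),\qquad\langle a_i,y\rangle\le0\ \ (1\le i\le m).$$

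By (11), the origin is a minimizer with quadratic growth. MFCQ holds, with direction $(1,h)$. Identifying $Y$ with $\{\xi=0\}$, we have $\mathcal K=C$, $\mathcal N(h)=Y$ and $\mathcal N=\{0\}$.

The multipliers of the linear constraints vanish. Hence $\Lambda^1$ is the simplex $\{\theta\in R^{d+1}:\theta\ge0,\ \sum\theta_j=1\}$. A certificate for $h$ therefore amounts to a point $\theta$ of this simplex and a subspace $\Pi\ni h$ of $Y$ such that

$$\textstyle\sum_j\theta_jQ_j\ge0\quad\text{on }\Pi\cap C. \tag{12}$$

### 4.1 Corank one: proof of Theorem 2.2

We construct two families of critical directions that exclude each other, although few linear equations cannot remove either family.

Let $\ell=\lfloor m/40\rfloor$. By Theorem 1.1 of (Marcus, Spielman and Srivastava, 2015), there is a $10$-regular bipartite multigraph with $\ell$ vertices on each side whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt9=6$.

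**Lemma 4.1** *Let $u,v\in R^\ell$ satisfy $|u_i|+|v_j|\le1$ for every edge $ij$. Then $\min(|u|^2,|v|^2)<\frac25\ell$.*

*Proof.* Suppose not. Scaling down the vectors $(|u_i|)$ and $(|v_j|)$, we obtain $a,b\in[0,1]^\ell$ with $a_i+b_j\le1$ on the edges and with both mean squares equal to $\alpha=2/5$. Their means $\bar a,\bar b$ are at least $\alpha$.

By the eigenvalue bound, the average of $a_ib_j$ over the edges is at least

$$\bar a\bar b-\tfrac35\sqrt{(\alpha-\bar a^2)(\alpha-\bar b^2)}\ \ge\ \bar a\bar b-\tfrac35(\alpha-\bar a\bar b).$$

Averaging the inequality $(a_i+b_j)^2\le a_i+b_j$ over the edges then gives

$$\tfrac45\alpha\le\bar a+\bar b-\tfrac{16}5\bar a\bar b .$$

The left side equals $40/125$. The right side decreases in each variable on the region $\bar a,\bar b\ge2/5$, so it is at most $36/125$. This is a contradiction. $\blacksquare$

Define an injective linear map $B:R\times R^\ell\times R^\ell\to R^m$ as follows. For each of the $10\ell$ edges $ij$, four coordinates of $B(\tau,u,v)$ are the numbers $\tau\pm u_i\pm v_j$. The remaining $m-40\ell$ coordinates equal $\tau$.

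Each $y\in R^m$ has a unique decomposition $y=B(\tau,u,v)+y^\perp$ with $y^\perp\perp\operatorname{im}B$. Put

$$Q_0(y)=\tfrac25\ell\tau^2-|u|^2+\gamma|y^\perp|^2,\qquad Q_1(y)=\tfrac25\ell\tau^2-|v|^2+\gamma|y^\perp|^2 .$$

Take $C=R^m_+$ and $h=B(1,0,0)=(1,\dots,1)$.

A nonzero point of $C\cap\operatorname{im}B$ has $\tau>0$ and $|u_i|+|v_j|\le\tau$ on the edges. By Lemma 4.1, $\max(Q_0,Q_1)>0$ at such a point. Consequently, the unit vectors of $C$ at which the maximum with $\gamma=0$ is nonpositive form a compact set disjoint from $\operatorname{im}B$. So (11) holds for large $\gamma$.

The resulting problem $(E2)$ has $k=m+2$ constraints, whose gradients have rank $m+1$. Its corank is therefore one.

Let (12) hold, and let $c$ be the codimension of $\Pi$ in $R^m$. The roles of $u$ and $v$ are symmetric, so we may assume $\theta_0\ge1/2$. The subspace

$$E=\{u\in R^\ell:B(0,u,0)\in\Pi\}$$

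has dimension at least $\ell-c$. An extreme point $u$ of $E\cap[-1,1]^\ell$ has at least $\dim E$ coordinates of modulus one. The vector $B(1,u,0)=h+B(0,u,0)$ lies in $\Pi\cap C$, so (12) gives

$$0\le\tfrac25\ell-\theta_0|u|^2\le\tfrac25\ell-\tfrac12(\ell-c).$$

Hence $c\ge\ell/5$. $\blacksquare$

### 4.2 A simplex of multipliers: proof of Theorem 2.4

Let $e=\lceil n/(d+1)\rceil$. Consider the Euclidean space of vectors

$$z=(w,u_0,\dots,u_d),\qquad w\in R^{d+1},\quad\textstyle\sum_jw_j=0,\quad u_j\in R^{e-1}.$$

Its dimension is $(d+1)e-1\ge n-1$. Fix a subspace $V$ of dimension $n-1$, and define on $V$

$$D_j(z)=w_j+|u_j|^2,\qquad\varphi(z)=\max_jD_j(z).$$

Since $\sum D_j=\sum|u_j|^2$, we have $\varphi(z)>0$ for $z\neq0$. On the ball $|z|\le2$, the function $\varphi$ is at most $6$ and has Lipschitz constant at most $5$.

Let $c>0$ be the minimum of $\varphi$ on $1\le|z|\le2$. Fix $\varepsilon\in(0,1/2)$ with $7\varepsilon<c/(d+1)$, and put

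$$S=\{z\in V:\ |z|\le2,\ \ |z|^2\le1+\varepsilon\varphi(z)\}.$$

For a convex combination $z=\sum t_lz_l$ of points of $S$,

$$
\begin{aligned}
|z|^2&=\textstyle\sum_lt_l\big(|z_l|^2-|z_l-z|^2\big)\\
&\le1+\varepsilon\varphi(z)+\textstyle\sum_lt_l\big(5\varepsilon|z_l-z|-|z_l-z|^2\big)\\
&\le1+\varepsilon\varphi(z)+\tfrac{25}4\varepsilon^2 .
\end{aligned}
$$

Thus the compact convex hull of $S$ lies in the open set $\{|z|^2<1+\varepsilon\varphi(z)+7\varepsilon^2\}$. Choose a polytope $P\supseteq S$ inside this open set. It contains the unit ball of $V$.

Let $Y=R\times V$, let $C$ be the cone generated by $\{1\}\times P$, and let $h=(1,0)$. The forms

$$Q_j(\tau,z)=(1+7\varepsilon^2)\tau^2-|z|^2+\varepsilon(\tau w_j+|u_j|^2)$$

satisfy (11) by the choice of $P$.

Suppose that (12) holds with $\dim\Pi>e$. Choose $j$ with $\theta_j\ge1/(d+1)$. The subspace $\{z:(0,z)\in\Pi\}$ has dimension at least $e$, so it contains a line on which $u_j=0$. On one half of this line we also have $w_j\le0$.

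By continuity, this half-line contains a point $z$ with $1\le|z|\le2$ and $|z|^2=1+\varepsilon\varphi(z)$. Then $(1,z)\in\Pi\cap C$ and $D_j(z)\le0$. Therefore

$$\sum_i\theta_iQ_i(1,z)=7\varepsilon^2-\varepsilon\sum_i\theta_i\big(\varphi(z)-D_i(z)\big)\le7\varepsilon^2-\frac{\varepsilon c}{d+1}<0,$$

which contradicts (12). $\blacksquare$

### 4.3 What remains open

At minimizers of corank one satisfying MFCQ, Theorems 2.2 and 2.3 determine the order of the loss caused by abnormality. In the worst case, the least possible value of $\dim\mathcal N(h)/\Pi$ lies between $\frac15\lfloor m/40\rfloor$ and $m/2$. The exact coefficient of $m$ is not determined, either in this case or in general.

We also do not know whether the bound of Theorem 2.4 is always attainable when $d\ge2$. Nor do we know whether, at every abnormal point, the multiplier in Theorem 2.1 can be taken in $\Lambda_{k-1}$.
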